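# A Short Proof of Swarm Tracking in Distributed Convex Optimization with Time-Varying Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits two theorems of Rahili, Ren and Ghapani, in which the center of a swarm is to follow the minimizer of a sum of time-varying costs while the agents stay connected and never collide. For double-integrator dynamics, every conclusion is obtained under the original gain condition from one energy inequality and one linear equation. No second Lyapunov function or appeal to Barbalat's lemma is needed, and the center converges exponentially. For single-integrator dynamics, the tracking claim is shown to be false for three or more agents. The remaining claims are proved, together with the sharp tracking bound, and deleting the signum term is shown to restore exact tracking. Two explicit examples mark the limits of the original statements.

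## I. Introduction

In swarm tracking, agents follow a moving reference without colliding or losing contact. The usual analysis separates the motion of the center from the motion about the center, and controls the latter by an energy function [1], [2]. Cao and Ren [3] combine pairwise potentials with signum feedback, so that only some of the agents need to see the leader.

Rahili, Ren and Ghapani [4] replace the leader by the minimizer of a sum of private, time-varying costs. They state one theorem for single integrators [4, Theorem 3.2] and one for double integrators [4, Theorem 4.1]. The topic is taken up again in [5, Section V], and we know of no other proofs. The double-integrator proof in [4] builds a consensus error system and two Lyapunov functions, and applies Barbalat's lemma twice.

However, the costs in these theorems are quadratic with a common Hessian, and this makes much of that apparatus unnecessary. In this paper, the control is rewritten in terms of the agents' own minimizers. The error of the center is then a damped harmonic oscillator, which settles position and mean velocity at once. Velocity consensus follows from the monotonicity of the energy, with no estimate on accelerations. This proves the double-integrator theorem in full. Like the proofs in [4], ours uses that the potential of an initial edge is unbounded at the sensing radius, and we show that the theorem fails otherwise.

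The single-integrator theorem cannot be proved as stated, because its tracking claim is false. We give a counterexample and prove a sharp replacement.

Several ingredients come from earlier work. The energy function, and the use of signum terms to absorb the internal signals, are taken from [4]; see also [1], [3]. Linear equations for the center of a flock occur in [1], [2]. Zheng, Simpson-Porco and Mallada [6] design centralized controllers under which the gradient obeys a stable linear equation. Averaging over a time window is the device used by Farkas and Wegner [7] in their direct proof of Barbalat's lemma.

Section II fixes the notation. Sections III and IV treat single and double integrators, respectively, and Section V contains the examples.

## II. Notations and Preliminaries

There are $N\ge2$ agents with positions $x_i\in\mathbb R^m$, distinct at $t=0$. Let $X=(x_1,\dots,x_N)$ and $r_{ij}=\|x_i-x_j\|$, where $\|\cdot\|$ is the Euclidean norm. A bar denotes the average over the agents, so $\bar x$ is the center.

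Agents $i\ne j$ are neighbors when $r_{ij}<R$. This defines the graph $\mathcal G(t)$, with edge set $\mathcal E(t)$, neighbor sets $N_i$ and Laplacian $L(t)$. The second smallest eigenvalue of $L(t)$ is $\lambda_2(t)$. Expanding $z^TLz=\sum_{\{i,j\}\in\mathcal E}(z_i-z_j)^2$ in an orthonormal eigenbasis, one coordinate at a time, gives
$$
\sum_{\{i,j\}\in\mathcal E}\|w_i-w_j\|^2\ge\lambda_2\sum_i\|w_i\|^2\qquad\text{whenever }\sum_i w_i=0. \tag{1}
$$
Since $\lambda_2$ is the best constant in (1), it is positive for a connected graph and does not decrease when edges are added.

As in [5, Remark 3.6], solutions are understood in the sense of Filippov: at a discontinuity, the vector field is replaced by the convex hull of its essential limit values. We use the standard existence theorem [8, §7]. If the field is measurable and locally bounded on $[0,\infty)\times O$, with $O$ open, then a solution starts from each point of $O$. Each solution extends in $O$ to a maximal interval $[0,T)$, and if $T<\infty$ it is contained in no compact subset of $O$.

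**Assumption 2.1.** The local costs satisfy $\nabla f_i(x,t)=\sigma x+g_i(t)$ with $\sigma>0$. The derivatives of $g_i$ that occur in the algorithm exist and are locally bounded.

Here $\sigma>0$ is the strong convexity hypothesis of [4]. Put $c_i=-g_i/\sigma$. Then $\nabla f_i=\sigma(x-c_i)$, the Hessians are $H_i=\sigma I_m$, and the minimizer of $\sum_if_i(\cdot,t)$ is $x^*=\bar c$. We write
$$
e=\bar x-x^*,\qquad v^*=\dot x^*.
$$

## III. Swarm Tracking for Single-Integrator Dynamics

For agents with $\dot x_i=u_i$, the algorithm of [4] is
$$
u_i=-\alpha p_i-\beta\,\mathrm{sgn}(p_i)+\phi_i,\qquad p_i=\sum_{j\in N_i}\frac{\partial V_{ij}}{\partial x_i}, \tag{2}
$$
where sgn acts componentwise, $\tau>0$, and
$$
\phi_i=-H_i^{-1}\big(\tau\nabla f_i+\partial_t\nabla f_i\big)=\dot c_i-\tau(x_i-c_i).
$$

**Definition 3.1.** The potential $V_{ij}=V_{ji}$ is a nonnegative $C^1$ function of $r=r_{ij}$ with the following properties.

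1. $V_{ij}(r)\to\infty$ as $r\to0$.
2. If $\{i,j\}\in\mathcal E(0)$, its domain is $(0,R)$ and $V_{ij}(r)\to\infty$ as $r\to R$.
3. Otherwise its domain is $(0,\infty)$ and $V_{ij}'(r)=0$ for $r\ge R$.

The definition printed in [4] has $V_{ij}'\to\infty$ in item 2. The proofs there infer connectivity from a bound on $V_{ij}$, so they use item 2 as written here. Example 5.2 shows that this reading is necessary. The unique minimum of $V_{ij}$ required in [4] will not be needed.

Let $\Omega$ be the open set of configurations with $r_{ij}>0$ for all pairs and $r_{ij}<R$ for all initial edges. Each solution is considered on its maximal interval $[0,T)$ with $X\in\Omega$. Thus $T=\infty$ means that the solution is global, no collision occurs, and no initial edge is lost.

On $\Omega$ put $U=\sum_{i<j}V_{ij}$. Item 3 gives $p_i=\partial U/\partial x_i$, and $U$ is invariant under translations. Hence
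$$
\dot U=\sum_ip_i^T\dot x_i,\qquad \sum_ip_i=0. \tag{3}
$$

**Lemma 3.2.** Let $\mathcal G(0)$ be connected and $M<\infty$. Then $r_{ij}<(N-1)R$ on $\Omega$. Where $U\le M$, each $r_{ij}$ lies in a fixed compact subinterval of the domain of $V_{ij}$. In particular, $\{X\in\Omega:U\le M,\ \|\bar x\|\le M\}$ is compact.

*Proof:* Any two agents are joined by a path of at most $N-1$ initial edges. If $U\le M$, then every $V_{ij}\le M$, so items 1 and 2 keep $r_{ij}$ away from $0$ and, for an initial edge, away from $R$. ∎

**Theorem 3.3.** Let $\mathcal G(0)$ be connected, let Assumption 2.1 hold, and let $\alpha,\beta\ge0$. Consider a solution under (2), and suppose that either $\alpha>0$ or $\beta\ge\|\phi_i\|_\infty$ for all $i$ along it. Then the solution is global, avoids collisions, keeps every initial edge, and satisfies
$$
\|e(t)\|_\infty\le \exp(-\tau t)\|e(0)\|_\infty+\Big(1-\frac2N\Big)\frac\beta\tau. \tag{4}
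$$

*Proof:* Almost everywhere $\dot x_i=-\alpha p_i-\beta s_i+\phi_i$, where $(s_i)$ is a Filippov value of $(\mathrm{sgn}\,p_i)$, so that $p_i^Ts_i=\|p_i\|_1$. By (3), in each coordinate the $p_i$ either all vanish or take both signs. Thus $\|\sum_i\mathrm{sgn}\,p_i\|_\infty\le N-2$, and this bound survives limits and convex combinations. Averaging over the agents gives
$$
\dot e=-\tau e-\beta\bar s,\qquad \|\bar s\|_\infty\le1-2/N,
$$
which integrates to (4).

Suppose that $T<\infty$. By (4) and Lemma 3.2, $X$ is bounded on $[0,T)$, and hence so is each $\phi_i$. Moreover,
$$
\dot U=\sum_i\big(-\alpha\|p_i\|^2-\beta\|p_i\|_1+p_i^T\phi_i\big).
$$
This is at most $\sum_i\|\phi_i\|^2/(4\alpha)$ in the first case and at most $0$ in the second. So $U$ is bounded on $[0,T)$, and $X$ stays in a compact subset of $\Omega$, a contradiction. ∎

**Remark 3.4.** Theorem 3.2 of [4] assumes $\alpha\ge0$, $\beta>0$ and $\beta\ge\|\phi_i\|_1$. Its connectivity and collision claims therefore follow for every $N$, and its claim $e\to0$ follows for $N=2$. For $N\ge3$ the last claim is false, and the constant in (4) is attained (Example 5.1). The proof in [4] uses $\sum_i\dot x_i=\sum_i\phi_i$, but $\sum_ip_i=0$ does not imply $\sum_i\mathrm{sgn}\,p_i=0$.

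**Remark 3.5.** With $\alpha>0$ and $\beta=0$, Theorem 3.3 gives connectivity, collision avoidance and exponential tracking for every $N$. Deleting the signum term thus achieves all the goals set in [4], with no gain condition involving $\phi_i$.

## IV. Swarm Tracking for Double-Integrator Dynamics

For agents with $\dot x_i=v_i$ and $\dot v_i=u_i$, the algorithm of [4] is
$$
u_i=-p_i-\sum_{j\in N_i}\big[\alpha(v_i-v_j)+\beta\,\mathrm{sgn}(v_i-v_j)\big]+\phi_i, \tag{5}
$$
with $\alpha,\beta>0$. Since $H_i$ is constant, the internal signal defined there is
$$
\begin{aligned}
\phi_i&=-H_i^{-1}\Big(\frac{\partial}{\partial t}\frac{d\nabla f_i}{dt}+\frac{d\nabla f_i}{dt}\Big)-H_i\nabla f_i\\
&=\ddot c_i-(v_i-\dot c_i)-\sigma^2(x_i-c_i).
\end{aligned} \tag{6}
$$
Every Filippov solution satisfies, almost everywhere,
$$
\dot v_i=-p_i-\sum_{j\ne i}q_{ij}+\phi_i,\qquad q_{ji}=-q_{ij}. \tag{7}
$$
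Here $q_{ij}$ is the bracket in (5), with $\mathrm{sgn}\,0$ allowed any value in $[-1,1]$, times a factor in $[0,1]$ that equals $1$ when $r_{ij}<R$. Consequently $(v_i-v_j)^Tq_{ij}$ is nonnegative for every pair, and equals $\alpha\|v_i-v_j\|^2+\beta\|v_i-v_j\|_1$ on edges.

**Theorem 4.1.** Let $\mathcal G(0)$ be connected and let Assumption 2.1 hold. Consider a solution under (5) along which
$$
\Big(\sum_i\|\phi_i-\bar\phi\|^2\Big)^{1/2}\le\beta\sqrt{\lambda_2(t)}. \tag{8}
$$
Then the solution is global, avoids collisions and keeps every initial edge. Moreover, $\bar x-x^*\to0$ and $\bar v-v^*\to0$ exponentially, and $v_i-v^*\to0$ for every $i$.

The left side of (8) is $\|(\Pi\otimes I_m)\Phi\|_2$ in the notation of [4], so (8) is exactly the original gain condition.

*Proof:* Average (7) over the agents. The $p_i$ and the $q_{ij}$ cancel, and (6) leaves
$$
\ddot e+\dot e+\sigma^2e=0. \tag{9}
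$$
Both roots of $z^2+z+\sigma^2$ have negative real part, so $e$ and $\dot e$ decay exponentially.

Next let $w_i=v_i-\bar v$ and $w=(w_1,\dots,w_N)$, and put
$$
W=U+\tfrac12\|w\|^2,\qquad Q=\Big(\sum_{\{i,j\}\in\mathcal E(t)}\|v_i-v_j\|^2\Big)^{1/2}.
$$
By (3), (7) and $\sum_iw_i=0$, almost everywhere on $[0,T)$,
$$
\begin{aligned}
\dot W&=\sum_iw_i^T(\phi_i-\bar\phi)-\sum_{i<j}(v_i-v_j)^Tq_{ij}\\
&\le\beta\sqrt{\lambda_2(t)}\,\|w\|-\beta Q-\alpha Q^2\\
&\le-\alpha\lambda_2(0)\|w\|^2.
\end{aligned} \tag{10}
$$
The first inequality uses (8) and $\|\cdot\|_1\ge\|\cdot\|$. The second uses (1) and $\mathcal E(0)\subseteq\mathcal E(t)$. Hence $U$ and $w$ are bounded. If $T$ were finite, (9) would also bound $\bar x$ and $\bar v$, and Lemma 3.2 would confine the state to a compact subset of $\Omega\times\mathbb R^{Nm}$. Therefore $T=\infty$.

It remains to show that $w\to0$. By (10), $\int_0^\infty\|w\|^2<\infty$, so $\delta(t)=(\int_{t-1}^t\|w\|^2)^{1/2}$ tends to $0$. Averaging the inequality $W(t)\le W(s)$ over $s\in[t-1,t]$ gives
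$$
\|w(t)\|^2\le\delta(t)^2+2\max_{t-1\le s\le t}|U(s)-U(t)|. \tag{11}
$$
On this window each $r_{ij}$ changes by at most $2\int_{t-1}^t\|w\|\le2\delta(t)$. Each $V_{ij}$ is uniformly continuous on the compact interval of Lemma 3.2, so the right side of (11) tends to $0$. Thus $v_i-v^*=w_i+\dot e\to0$. ∎

**Remark 4.2.** Equation (9) replaces the whole second half of the proof in [4]: the auxiliary signals $S_i$, the second Lyapunov function, and one use of Barbalat's lemma. It also gives $\dot e\to0$, which does not follow from $e\to0$ alone. Inequality (11) replaces the other use of that lemma, so uniform continuity of $w$ never has to be checked. Only the estimate (10) is retained, and it is derived without an error system, an incidence matrix, or the summation lemma of [3].

**Remark 4.3.** Continuity of $V_{ij}'$ and local boundedness of $\ddot g_i$ guarantee that solutions exist, which [4] takes for granted. If a locally absolutely continuous solution of (7) on $[0,\infty)$ is given, it suffices that these derivatives exist. Indeed, averaging (7) shows that $\bar\phi$ is locally integrable on $[0,T)$, and then (8) and (7) give the same for each $\phi_i$ and $p_i$. So $U$ and $v^*$ are everywhere differentiable in $t$, with locally integrable derivatives. Such functions are locally absolutely continuous [9, Theorem 7.21], which is all that the proof needs.

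## V. Examples and Discussion

The first example disproves the tracking claim of [4, Theorem 3.2] and shows that (4) is sharp.

**Example 5.1.** Fix any $N\ge3$, $\alpha\ge0$ and $\beta,\tau>0$, and take $m=1$ and $R=N$. Let
$$
V_{ij}(r)=\tfrac12(r-|i-j|)^2\qquad\text{when }\big|r-|i-j|\big|\le\tfrac12.
$$
Extend $V_{ij}$ smoothly to $(0,R)$, strictly monotonically on each side of $|i-j|$, so that $V_{ij}$ and $|V_{ij}'|$ tend to infinity at both ends. These potentials satisfy both Definition 3.1 and the definition printed in [4]. If $x_i=i+y_i$ and all $|y_i-y_j|<\frac12$, then the graph is complete and $p_i=N(y_i-\bar y)$.

Let $s=(1,\dots,1,-1)$, so that $\bar s=1-2/N$, and choose the time-invariant costs
$$
f_i(x)=\tfrac12\big(x-i-\beta s_i/\tau\big)^2.
$$
For $0<\varepsilon<\min\{1/4,\ \beta/(2\tau)\}$, set
$$
x_i(t)=i+y_i(t),\qquad y_i(t)=\varepsilon(s_i-\bar s)\exp\big(-(\alpha N+\tau)t\big).
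$$
Then $\bar y=0$, the force $p_i=Ny_i$ has sign $s_i$, and $\phi_i=\beta s_i-\tau y_i$. Hence
$$
-\alpha p_i-\beta\,\mathrm{sgn}\,p_i+\phi_i=-(\alpha N+\tau)y_i=\dot x_i,
$$
so this is a classical solution under (2). The vector field is affine near each of its points, so no other solution has the same initial value.

Since $|\phi_i|=\beta-\tau|y_i|<\beta$, every hypothesis of [4, Theorem 3.2] holds. Nevertheless,
$$
\bar x(t)-x^*=-\Big(1-\frac2N\Big)\frac\beta\tau\qquad\text{for all }t\ge0.
$$
For instance, with $N=3$ and $\alpha=\beta=\tau=1$, the solution $X(t)=(1,2,3)+\frac1{10}\exp(-4t)(1,1,-2)$ has center $2$, while $x^*=7/3$.

The second example shows that Theorem 4.1 fails if item 2 of Definition 3.1 is replaced by $V_{ij}'\to\infty$.

**Example 5.2.** Take $N=2$ and $m=\sigma=1$. Let $V=V_{12}$ blow up at $0$, have its unique minimum at $d<R$, increase on $[d,R)$, and equal $C-\sqrt{R-r}$ near $R$. Then $V'\to\infty$ at $R$, but $V\le C$ on $[d,R)$.

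First run (5) with $\phi_1=\phi_2=0$. Write $r=x_1-x_2$, and start from $r(0)=d$ and $\dot r(0)=\nu>0$. While $r<R$ and $\dot r>0$, we have $\ddot r=-2(V'(r)+\alpha\dot r+\beta)<0$. Therefore $\dot r\le\nu$ and
$$
\frac{d}{dt}\Big(\frac{\dot r^2}{4}+V(r)\Big)=-(\alpha\dot r+\beta)\dot r\ge-(\alpha\nu+\beta)\dot r.
$$
Integration gives $\dot r^2/4\ge\nu^2/4-C-(\alpha\nu+\beta)R$, and this lower bound is positive for large $\nu$. The distance then crosses $R$ at positive speed, and the agents coast apart forever.

Finally, choose $c_i$ to solve $\ddot c_i+\dot c_i+c_i=v_i+x_i$ along this trajectory. By (6), the costs $f_i=\frac12(x-c_i)^2$ give $\phi_i\equiv0$ on it. The trajectory therefore solves the closed-loop system and satisfies (8), yet connectivity is lost.

## VI. Conclusions

The double-integrator theorem of [4] was proved from a linear equation for the center and a single energy inequality, with global existence and an exponential rate for the center as by-products. The tracking claim of the single-integrator theorem was shown to fail for $N\ge3$. In that case connectivity and collision avoidance remain valid, the worst asymptotic error of the center is exactly $(1-2/N)\beta/\tau$, and exact tracking is recovered by taking $\alpha>0$ and $\beta=0$.
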